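# From Solvability to Parametric Well-posedness: Weak Vector Equilibrium Problems with Quasianalytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study smooth, globally monotone weak vector equilibrium problems in real Banach spaces, with finitely many criteria and with convex constraints on finitely many linear functionals. The derivatives of the data obey the bounds of a Denjoy–Carleman class, uniformly on bounded sets. If the class is quasianalytic, a scalar problem that is solvable under all small linear perturbations is well-posed in norm. For convex vector optimization, and more generally for problems with rectangular operators, it suffices that the perturbed weak solution sets be nonempty and bounded. Neither result assumes compactness, coercivity or reflexivity, and both fail in every non-quasianalytic class. In particular, a continuous monotone polynomial of degree $d$ from a Banach space onto its dual is a homeomorphism with a locally $1/d$-Hölder inverse.

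**Keywords** weak vector equilibrium problems, parametric well-posedness, monotone operators, quasianalytic classes

**2020 Mathematics Subject Classification** 49K40, 47H05, 90C29, 26E10

## 0 Introduction

Well-posedness in the sense of Tykhonov [1] requires approximate solutions to converge. A basic question is when this can be read off from the exact solutions. Fang et al. [2] studied well-posedness for scalar equilibrium problems, and Bianchi et al. [3] for vector ones. Ma et al. [4] gave two answers for parametric weak vector equilibrium problems in finite dimensional spaces. On compact constraint sets, existence and uniqueness imply unique well-posedness. For concave bifunctions, under some further conditions, nonempty bounded solution sets imply well-posedness. The later theorem of this type by Dey et al. [5] is also finite dimensional.

In infinite dimensions the general results are of a different nature. Stegall [6] obtained well-posedness for generic linear perturbations on Radon–Nikodým sets, and Rocca [7] studied genericity in vector optimization. Saint Raymond [8] deduced weak compactness of sublevel sets from solvability under all linear perturbations. For linear equations, Banach's open mapping theorem does turn solvability into norm stability at every parameter. Guerra et al. [9] proved openness at the origin for certain surjective homogeneous nonlinear operators. For nonlinear equilibrium problems in Banach spaces, we know of no earlier theorem that derives norm well-posedness at every parameter from solvability and smoothness.

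In this paper we determine which Denjoy–Carleman smoothness classes permit such a theorem. We treat globally monotone problems with finitely many criteria and with moving convex constraints on finitely many linear functionals. The derivative bounds are uniform on bounded sets, and the parameters include linear perturbations. For quasianalytic data, which include all continuous polynomials, we prove the following.

- For scalar problems in any Banach space, existence for all parameters is equivalent to parametric well-posedness (Theorem 2.1).
- For vector problems in reflexive spaces, well-posedness is equivalent to existence and local boundedness of solutions (Theorem 2.2).
- For vector problems with rectangular operators in any Banach space, including convex vector optimization, it is enough that each solution set be nonempty and bounded (Theorem 2.3).

We then show that the first and third statements fail in every non-quasianalytic class. Finally, we extend Banach's inverse mapping theorem to quasianalytic monotone operators.

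## 1 Preliminaries and definitions

Let $X$ be a real Banach space with closed unit ball $B$, let $P$ be a normed space, and let $Y\ne\{0\}$ be a finite dimensional normed space. Let $C\subset Y$ be a closed convex pointed cone, and fix $c\in\operatorname{int}C$. We write $y\le_C z$ if $z-y\in C$. The set
$$\Xi=\{\xi\in Y^*:\ \xi\ge0\text{ on }C,\ \xi(c)=1\}$$
is nonempty, compact and convex.

Let $\mathcal L$ be the space of continuous linear maps from $X$ to $Y$. For $\xi\in\Xi$, the map $L\mapsto\xi L$ from $\mathcal L$ to $X^*$ is open, because
$$\xi\big(L+v(\cdot)c\big)=\xi L+v,\qquad v\in X^*.\tag{1}$$

Given $F:P\times X\times X\to Y$ and sets $A(p)\subset X$, the problem $(\mathrm{WVEP})_{p,L}$ is to find $x\in A(p)$ such that
$$F(p,x,y)-L(y-x)\notin-\operatorname{int}C,\qquad\forall y\in A(p).$$
Its solution set is denoted by $S(p,L)$. The following notions are those of [4], with parameter space $P\times\mathcal L$.

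**Definition 1.1** A sequence $\{x_n\}$ is *approximating* for $(\mathrm{WVEP})_{p,L}$ if there are $(p_n,L_n)\to(p,L)$ and $0<\varepsilon_n\to0$ such that $x_n\in A(p_n)$ and
$$F(p_n,x_n,y)-L_n(y-x_n)+\varepsilon_nc\notin-\operatorname{int}C,\qquad\forall y\in A(p_n).$$
The family is *well-posed at* $(p,L)$ if $S(p,L)\neq\emptyset$ and every approximating sequence has a subsequence converging in norm to a point of $S(p,L)$. It is *parametric well-posed* if this holds at every $(p,L)$. It is *parametric uniquely well-posed* if, in addition, every $S(p,L)$ is a singleton.

**Definition 1.2** A *weight sequence* is a positive sequence $M=(M_j)_{j\ge0}$ with $M_0=1$ such that $M_{j+1}/M_j$ and $M_j/j!$ are nondecreasing. It is *quasianalytic* if
$$\sum_{j\ge 0}M_j/M_{j+1}=\infty .$$
A $C^\infty$ map $T$ from $X$ to a Banach space is *of class* $\mathcal C\{M\}$ if for every $r>0$ there is $\alpha>0$ with
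$$\|D^jT(x)(h,\dots,h)\|\le\alpha^{j+1}M_j,\qquad x\in rB,\ h\in B,\ j\ge0.$$

For such a map, $T$ and $DT$ are bounded and Lipschitz on bounded sets. The analytic class $\mathcal C\{j!\}$ is quasianalytic and contains all continuous polynomials. The Gevrey classes $\mathcal C\{j!^s\}$, $s>1$, are not quasianalytic.

We make the following assumptions throughout.

**(H1)** $A(p)=\Pi^{-1}(K(p))$, where $\Pi:X\to\mathbb R^k$ is a continuous linear surjection, $k\ge0$. The set-valued map $K$ is lower semicontinuous and has closed graph and nonempty convex values.

**(H2)** Each $F(p,\cdot,\cdot)$ is Fréchet differentiable on $X\times X$, vanishes on the diagonal, and is $C$-convex in $y$. It is also either $C$-concave in $x$, or $C$-monotone, meaning that $F(p,x,y)+F(p,y,x)\le_C0$ on $X\times X$.

**(H3)** Each map $T_p:X\to\mathcal L$, $T_p(x)=D_yF(p,x,x)$, is of class $\mathcal C\{M\}$. If $p_n\to p$, then $T_{p_n}\to T_p$ uniformly on bounded sets.

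The model cases are convex vector optimization, $F=f(y)-f(x)$, and monotone vector variational inequalities, $F=T(x)(y-x)$. We put $V=\ker\Pi$ and fix a linear right inverse $J$ of $\Pi$. The normal cone of a convex set $E$ at $x$ is denoted by $N_E(x)$.

**Lemma 1.1** (Denjoy–Carleman, see [10, Section 1.3]) Let $M$ be a weight sequence.

(i) Let $M$ be quasianalytic. If a smooth function on an interval satisfies $|\varphi^{(j)}|\le\alpha^{j+1}M_j$ for all $j$ and vanishes on a nondegenerate subinterval, then it vanishes identically.

(ii) If $M$ is not quasianalytic, such bounds hold on $\mathbb R$ for some smooth $\varphi\ge0$ with support in $[1,2]$ and integral $1$.

**Lemma 1.2** Let $T:X\to X^*$ be continuous and monotone, and let $E\subset X$ be nonempty, closed and convex. Put $Z(u)=\{x\in E:u-Tx\in N_E(x)\}$.

(i) A point $x\in E$ belongs to $Z(u)$ if and only if $\langle Ty-u,y-x\rangle\ge0$ for all $y\in E$.

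(ii) Let $X$ be reflexive. Then $Z(u)\ne\emptyset$ if $E$ is bounded, or if there is $a\in E$ with $\langle Th-u,h-a\rangle>0$ for all $h\in E$ of large norm.

(iii) The map $Z$ is bounded on a neighborhood of each interior point of $\{u:Z(u)\ne\emptyset\}$.

Parts (i) and (ii) are Minty's lemma and the Browder–Hartman–Stampacchia theorem (see [11, Chapter III]). Part (iii) is Rockafellar's local boundedness theorem [12], applied to the monotone operator $Z$ from $X^*$ to $X^{**}$.

**Lemma 1.3** (see [13, Section V.3]) A Banach space that carries a nonzero real function with bounded support and Lipschitz derivative is reflexive.

For a fixed $p$ we write $E=A(p)$ and $T_\xi x=\xi T_p(x)\in X^*$, and we set
$$Z_\xi(u)=\{x\in E:u-T_\xi x\in N_E(x)\},\qquad D_\xi=\{u\in X^*:Z_\xi(u)\ne\emptyset\}.$$

**Lemma 1.4** Each $T_\xi$, $\xi\in\Xi$, is monotone, and
$$S(p,L)=\bigcup_{\xi\in\Xi}Z_\xi(\xi L).\tag2$$
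Moreover, let $x\in E$ and $\varepsilon\ge0$ satisfy $F(p,x,y)-L(y-x)+\varepsilon c\notin-\operatorname{int}C$ for all $y\in E$. Then there is $\xi\in\Xi$ with $\langle T_\xi y-\xi L,y-x\rangle\ge-\varepsilon$ for all $y\in E$.

**Proof** We have
$$T_p(x)(y-x)\le_CF(p,x,y)\le_CT_p(y)(y-x).\tag3$$
The first inequality is convexity in $y$. If $F$ is $C$-monotone, the second follows from the first with $x$ and $y$ exchanged. If $F$ is $C$-concave in $x$, it follows from $D_xF(p,y,y)=-T_p(y)$. Hence $T_\xi$ is monotone.

For $x$ and $\varepsilon$ as in the statement, the convex set $\{F(p,x,y)-L(y-x)+\varepsilon c:y\in E\}+C$ misses $-\operatorname{int}C$. By separation, some $\xi\in\Xi$ is nonnegative on it, and the second inequality in (3) gives the last assertion. Taking $\varepsilon=0$ and using Lemma 1.2(i), we get the inclusion $\subset$ in (2). The first inequality in (3) gives the reverse inclusion. ∎

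**Definition 1.3** (Brézis–Haraux [14]) A monotone map $T:X\to X^*$ is *rectangular* if
$$\sup_{h\in X}\langle Tx-Th,h-a\rangle<\infty,\qquad\forall x,a\in X.$$

Gradients of convex functions are rectangular: for $T=\nabla f$, the supremum is at most $f(a)-f(x)-\langle\nabla f(x),a-x\rangle$. Cocoercive operators are also rectangular.

## 2 Well-posedness for problems with quasianalytic data

In this section $M$ is quasianalytic, except in Theorem 2.4. We fix $p\in P$.

The first lemma shows that an asymptotic failure of injectivity spreads along whole lines, and then to every base point.

**Lemma 2.1** Let $T:X\to X^*$ be monotone and of class $\mathcal C\{M\}$. Let $\{x_n\}$ and $\{g_n\}$ be bounded sequences with $T(x_n+g_n)-Tx_n\to0$. Then
$$T(z+tg_n)-Tz\to0,\qquad\forall z\in X,\ t\in\mathbb R.$$

**Proof** We shall use the following observation twice. If $\{z_n\}$ is bounded, $v_n\in X^*$ and $0\le\eta_n\to0$, then
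$$\inf_{y\in z_n+B}\langle Ty-v_n,y-z_n\rangle\ge-\eta_n\ \text{ for all }n\quad\Longrightarrow\quad Tz_n-v_n\to0.\tag4$$
Indeed, take $y=z_n+sw$ with $w\in B$ and $0<s\le1$. This gives $\|Tz_n-v_n\|\le\kappa s+\eta_n/s$, where $\kappa$ is a Lipschitz constant of $T$ on a large ball. Let $n\to\infty$ and then $s\to0$.

Put $u_n=Tx_n$. By monotonicity, uniformly for $y$ in bounded sets,
$$\langle Ty-u_n,y-x_n\rangle\ge0,\qquad\langle Ty-u_n,y-x_n-g_n\rangle\ge-o(1).$$
Taking convex combinations and using (4), we obtain, for $0\le t\le1$,
$$T(x_n+tg_n)-u_n\to0.\tag5$$

We claim that (5) holds for all real $t$. Suppose that it fails at $t_0$. Along a subsequence, there are $w_n\in B$ such that the functions
$$\varphi_n(t)=\langle T(x_n+tg_n)-u_n,w_n\rangle$$
satisfy $\inf_n\varphi_n(t_0)>0$. On a compact interval containing $[0,1]$ and $t_0$, we have $|\varphi_n^{(j)}|\le\alpha^{j+1}M_j$ with $\alpha$ independent of $n$ and $j$. By the Arzelà–Ascoli theorem, a subsequence converges with all derivatives to a function $\varphi$ obeying the same bounds. This function vanishes on $[0,1]$ but not at $t_0$, which contradicts Lemma 1.1(i).

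Now fix $r>0$. For each real $t$, monotonicity and (5) give, uniformly for $y\in rB$,
$$t\langle Ty-u_n,g_n\rangle\le\langle Ty-u_n,y-x_n\rangle+o(1)\le b_r+o(1),$$
where the constant $b_r$ does not depend on $t$. Since $t$ may be arbitrarily large and of either sign,
$$\sup_{y\in rB}|\langle Ty-u_n,g_n\rangle|\to0.$$
Thus, for fixed $z$, we have $\langle Ty-Tz,g_n\rangle\to0$ uniformly for $y$ in bounded sets. For fixed $t$ it follows that $\langle Ty-Tz,y-z-tg_n\rangle\ge-o(1)$, with the same uniformity. Now (4) completes the proof. ∎

Consequently a single number, computed at the origin, controls each scalarized problem. Put
$$\gamma(\xi)=\inf\{\|T_\xi g-T_\xi0\|:g\in V,\ \|g\|=1\},\qquad\Gamma=\{\xi\in\Xi:\gamma(\xi)>0\},$$
with $\inf\emptyset=+\infty$. If $V\ne\{0\}$, then $\gamma$ is Lipschitz, because $T_p$ is bounded on $B$. In all cases $\Gamma$ is open in $\Xi$.

**Lemma 2.2** Let $\xi\in\Xi$ and $T=T_\xi$.

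(i) Let $\xi\in\Gamma$. If $\{x_n\}\subset X$ and $\{g_n\}\subset V$ are bounded and $T(x_n+g_n)-Tx_n\to0$, then $g_n\to0$.

(ii) Let $\xi\in\Gamma$. If $\{x_n\}$ is bounded and $\{Tx_n\}$ converges, then $\{x_n\}$ has a convergent subsequence.

(iii) If $Z_\xi$ is bounded on a neighborhood of some point of $D_\xi$, then $\xi\in\Gamma$. In particular, this holds if $D_\xi$ has an interior point.

**Proof** (i) Otherwise $\|g_n\|\to s>0$ along a subsequence. By Lemma 2.1, $T(g_n/s)-T0\to0$. Hence $T(g_n/\|g_n\|)-T0\to0$, so $\gamma(\xi)=0$.

(ii) We may suppose that $\Pi x_n\to b$. Put $x_n'=x_n+J(b-\Pi x_n)$. Then $x_n'-x_n\to0$, the sequence $\{Tx_n'\}$ converges, and all differences $x_m'-x_n'$ lie in $V$. Applying (i) to these differences, we see that $\{x_n'\}$ is a Cauchy sequence.

(iii) Suppose that $\gamma(\xi)=0$, and choose unit vectors $g_n\in V$ with $Tg_n-T0\to0$. Let $x\in Z_\xi(u)$ and $t>0$. Since $E$ is invariant under translations by $V$,
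$$x+tg_n\in Z_\xi\big(u+T(x+tg_n)-Tx\big).$$
The argument on the right tends to $u$ by Lemma 2.1. As $t$ is arbitrary, $Z_\xi$ is unbounded on every neighborhood of $u$. The last assertion follows from Lemma 1.2(iii). ∎

**Lemma 2.3** Let $p_n\to p$, $u_n\to u$ in $X^*$, and $0\le\varepsilon_n\to0$. Let maps $T_n:X\to X^*$ converge to $T=T_\xi$ uniformly on bounded sets. Suppose that $x_n\in A(p_n)$ and
$$\langle T_ny-u_n,y-x_n\rangle\ge-\varepsilon_n,\qquad\forall y\in A(p_n).\tag6$$
Then a subsequence of $\{x_n\}$ converges to a point of $Z_\xi(u)$ in each of the following cases:

(i) $\xi\in\Gamma$ and $\{x_n\}$ is bounded;

(ii) $u\in\operatorname{int}D_\xi$.

**Proof** (i) In (6), take $y=x_n+sg$ with $g\in V\cap B$ and $0<s\le1$. As in the proof of (4), the restriction of $Tx_n-u$ to $V$ tends to zero in norm. Hence the distance from the bounded sequence $Tx_n-u$ to the finite dimensional space $V^\perp$ tends to zero, and $\{Tx_n\}$ has a convergent subsequence.

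By Lemma 2.2(ii), we may suppose that $x_n\to x$. Since $K$ has closed graph, $x\in E$. Given $y\in E$, choose $b_n\in K(p_n)$ with $b_n\to\Pi y$, and insert $y+J(b_n-\Pi y)$ in (6). In the limit, $\langle Ty-u,y-x\rangle\ge0$. Thus $x\in Z_\xi(u)$.

(ii) By Lemma 2.2(iii), $\xi\in\Gamma$. By (i), it suffices to exclude the case $\|x_n\|\to\infty$.

Choose $\delta>0$ so that $Z_\xi$ has nonempty, uniformly bounded values on the closed ball of radius $\delta$ about $u$. Put $w_n=x_n/\|x_n\|$, and take unit functionals $j_n$ with $\langle j_n,w_n\rangle=1$. Choose $y_n\in Z_\xi(u+\delta j_n)$. Then
$$u+\delta j_n-Ty_n=\lambda_n\Pi,\qquad\lambda_n\in N_{K(p)}(\Pi y_n),\tag7$$
and both $\{y_n\}$ and $\{\lambda_n\}$ are bounded. We may suppose that $\Pi y_n\to b\in K(p)$, $\lambda_n\to\lambda\in N_{K(p)}(b)$ and $\Pi w_n\to w$.

Choose $b_n\in K(p_n)$ with $b_n\to b$. For large $n$, the points $b_n+(\Pi x_n-b_n)/\|x_n\|$ lie in $K(p_n)$, and they tend to $b+w$. Therefore $b+w\in K(p)$ and $\langle\lambda,w\rangle\le0$. By (7),
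$$\langle Ty_n-u,w_n\rangle\to\delta-\langle\lambda,w\rangle\ge\delta.$$
On the other hand, insert $y=y_n+J(b_n-\Pi y_n)$ in (6) and divide by $\|x_n\|$. This gives $\limsup\langle Ty_n-u,w_n\rangle\le0$, a contradiction. ∎

Our first theorem derives well-posedness from solvability of the scalarized problems.

**Theorem 2.1** Let $X$ be any real Banach space, and let (H1)–(H3) hold with $M$ quasianalytic. If $\xi L\in\operatorname{int}D_\xi$ for every $\xi\in\Xi$, then the family is well-posed at $(p,L)$.

In particular, for $Y=\mathbb R$ the following statements hold.

(i) If $S(p,L')\ne\emptyset$ for all $L'$ near $L$, then the family is well-posed at $(p,L)$.

(ii) The family is parametric well-posed if and only if each of its problems has a solution.

(iii) The family is parametric uniquely well-posed if and only if each of its problems has exactly one solution.

**Proof** By (2), $S(p,L)\ne\emptyset$. Let $\{x_n\}$ be an approximating sequence. Lemma 1.4, applied at $p_n$, gives $\xi_n\in\Xi$ such that (6) holds with $T_n=\xi_nT_{p_n}$ and $u_n=\xi_nL_n$. Pass to a subsequence with $\xi_n\to\xi$. By (H3) and Lemma 2.3(ii), a further subsequence of $\{x_n\}$ converges to a point of $Z_\xi(\xi L)\subset S(p,L)$.

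If $Y=\mathbb R$, then $\Xi$ is a singleton, so (i)–(iii) follow from (1) and (2). ∎

With several criteria, a weak solution solves only one of the scalarized problems. To reach the others, we study the set
$$\Sigma(L)=\{\xi\in\Xi:\xi L\in D_\xi\}.$$

**Lemma 2.4** Let $X$ be reflexive and let $S(p,L)$ be bounded. Then $\Sigma(L)$ is closed. If $\xi\in\Sigma(L)\cap\Gamma$, then $\xi$ is an interior point of $\Sigma(L)$ in $\Xi$, and $\xi L\in\operatorname{int}D_\xi$.

**Proof** Let $\xi_n\to\xi$ and $x_n\in Z_{\xi_n}(\xi_nL)$. A subsequence of $\{x_n\}$ converges weakly, and Lemma 1.2(i) shows that its limit lies in $Z_\xi(\xi L)$. So $\Sigma(L)$ is closed.

Let $\xi\in\Sigma(L)\cap\Gamma$ and $u=\xi L$. It suffices to prove that $Z_\eta(v)\ne\emptyset$ for all $(\eta,v)\in\Xi\times X^*$ near $(\xi,u)$. Suppose instead that $(\eta_n,v_n)\to(\xi,u)$ and $Z_{\eta_n}(v_n)=\emptyset$.

Fix $\bar x\in Z_\xi(u)$, and take $\rho>0$ such that $Z_\xi(u)$ lies in the interior of $\bar x+\rho B$. By Lemma 1.2(ii) and the sum rule for normal cones, there are $x_n\in E\cap(\bar x+\rho B)$ with
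$$v_n-T_{\eta_n}x_n=\nu_n+\mu_n,\qquad\nu_n\in N_E(x_n),\quad\mu_n\in N_{\bar x+\rho B}(x_n).$$
Since $Z_{\eta_n}(v_n)$ is empty, $\mu_n\ne0$, and so $\|x_n-\bar x\|=\rho$. By monotonicity,
$$\rho\|\mu_n\|=\langle\mu_n,x_n-\bar x\rangle\le\langle v_n-T_{\eta_n}\bar x,x_n-\bar x\rangle=\langle u-T_\xi\bar x,x_n-\bar x\rangle+o(1)\le o(1).$$
Thus $x_n\in Z_{\eta_n}(v_n-\mu_n)$ and $v_n-\mu_n\to u$. By Lemma 2.3(i), a subsequence converges in norm to a point of $Z_\xi(u)$ at distance $\rho$ from $\bar x$. This contradicts the choice of $\rho$. ∎

In reflexive spaces we obtain a characterization at each single parameter.

**Theorem 2.2** Let $X$ be reflexive, and let (H1)–(H3) hold with $M$ quasianalytic. The following statements are equivalent.

(i) The family is well-posed at $(p,L)$.

(ii) $S(p,L)\ne\emptyset$, and $S(p,\cdot)$ is bounded on a neighborhood of $L$.

(iii) $S(p,L)$ is nonempty and bounded, and $\gamma(\xi)>0$ for all $\xi\in\Xi$.

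(iv) $\xi L\in\operatorname{int}D_\xi$ for all $\xi\in\Xi$.

**Proof** If $L_n\to L$ and $x_n\in S(p,L_n)$, then $\{x_n\}$ is approximating. Hence (i) implies (ii).

Under (ii), it follows from (1), (2) and Lemma 2.2(iii) that $\Sigma(L)\subset\Gamma$. This inclusion also holds under (iii). In either case, Lemma 2.4 shows that the nonempty set $\Sigma(L)$ is open and closed in the connected set $\Xi$. Therefore $\Sigma(L)=\Gamma=\Xi$. This proves that (ii) implies (iii) and, by Lemma 2.4, that (iii) implies (iv).

Finally, (iv) implies (i) by Theorem 2.1. ∎

The next theorem assumes neither reflexivity nor any uniformity in the bounds on the solution sets. Its hypothesis on these sets is condition (i) of [4, Theorem 2.5].

**Theorem 2.3** Let $X$ be any real Banach space, and let (H1)–(H3) hold with $M$ quasianalytic. Suppose that every $T_\xi$, $\xi\in\Xi$, is rectangular, as is the case when $F(p,x,y)=f(p,y)-f(p,x)$. For a nonempty open set $U\subset\mathcal L$, the following statements are equivalent.

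(i) $S(p,L)$ is nonempty and bounded for every $L\in U$.

(ii) The family is well-posed at $(p,L)$ for every $L\in U$.

Either statement forces $X$ to be reflexive. If rectangularity holds for every $p$, then the family is parametric well-posed if and only if all its solution sets are nonempty and bounded.

**Proof** Under (ii), every sequence in $S(p,L)$ is approximating, so $S(p,L)$ is compact and (i) holds. Conversely, assume (i). By Theorem 2.2, it suffices to prove that $X$ is reflexive and $\Gamma=\Xi$.

*Step 1. The space $X$ is reflexive.* Fix $a\in E$. If $x\in Z_\xi(u)$ and $h\in E$, then
$$\langle u-T_\xi h,h-a\rangle\le\langle u-T_\xi x,x-a\rangle+\langle T_\xi x-T_\xi h,h-a\rangle.$$
Hence rectangularity gives
$$\inf_{h\in E}\langle T_\xi h-u,h-a\rangle>-\infty,\qquad\forall u\in D_\xi.\tag8$$

Put $\psi_\xi(h)=\langle T_\xi h-T_\xi a,h-a\rangle\ge0$. Fix $\xi_1$ in the relative interior of $\Xi$, and write $\psi=\psi_{\xi_1}$. There is $\theta\in(0,1)$ with $(\xi_1-\theta\xi)/(1-\theta)\in\Xi$ for all $\xi\in\Xi$. Therefore $\psi\ge\theta\psi_\xi$. Define
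$$W=\{v\in X^*:\langle v,h-a\rangle\le\psi(h)+1,\ \forall h\in E\},\qquad\sigma(g)=\sup_{v\in W}\langle v,g\rangle.$$
The set $W$ is closed and convex and contains $0$. The function $\sigma:X\to[0,\infty]$ is weakly lower semicontinuous, and
$$\sigma(h-a)\le\psi(h)+1,\qquad\forall h\in E.\tag9$$
By (8) and the inequality $\psi\ge\theta\psi_\xi$,
$$D_\xi-T_\xi a\subset\bigcup_{m\ge1}mW,\qquad\forall\xi\in\Xi.\tag{10}$$

Fix $L_0\in U$. Put $\Lambda=L_0-T_p(a)$, and let $Q$ be the compact set $\{\xi\Lambda:\xi\in\Xi\}$. For every small $v\in X^*$, the problem with perturbation $L_0+v(\cdot)c$ has a solution. By (1), (2) and (10), the closed sets $mW-Q$ therefore cover a neighborhood of $0$. By Baire's theorem, one of them contains a ball, with center $v_0$ and radius $\delta>0$, say. Taking support functions, we get
$$\delta\|g\|\le m\sigma(g)+|g|_0,\qquad |g|_0:=|\langle v_0,g\rangle|+\max_{\xi\in\Xi}|\xi\Lambda g|.\tag{11}$$
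The seminorm $|\cdot|_0$ is weakly continuous, because $Y$ is finite dimensional.

The closed subspace $V_0=\{g\in V:|g|_0=0\}$ has finite codimension in $X$. By (9) and (11), $\psi(a+g)\ge\delta\|g\|/m-1$ on $V_0$. Take a smooth function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Then $g\mapsto\chi(\psi(a+g))$ is a nonzero function on $V_0$ with bounded support and Lipschitz derivative. By Lemma 1.3, $V_0$ is reflexive, and so is $X$.

*Step 2. No nonzero $g\in X$ annihilates $W$.* Suppose that $g$ annihilates $W$. Choose $\xi\in\Sigma(L_0)$ and $x\in Z_\xi(\xi L_0)$. By (10), $\langle\cdot,g\rangle$ is constant on $D_\xi$. The set $D_\xi$ contains $\xi L_0$, and it contains $T_\xi y+N_E(y)$ for each $y\in E$. Thus $g$ annihilates every normal vector of $E$, and $\langle T_\xi y-\xi L_0,g\rangle=0$ on $E$.

Since $K(p)$ is the intersection of its supporting half-spaces, $E+\mathbb Rg=E$. Lemma 1.2(i) now gives $x+\mathbb Rg\subset Z_\xi(\xi L_0)$. As $S(p,L_0)$ is bounded, $g=0$.

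*Step 3. One fixed scalarization is solvable on an open subset of $U$.* By (11), the set $G=\{g:\sigma(g)=0,\ |g|_0=1\}$ is weakly compact. By Step 2, each $g\in G$ is negative at some point of $W$. Hence there are $w_1,\dots,w_l\in W$ such that each $g\in G$ is negative at one of them (take $l=0$ if $G$ is empty). Let $w$ be the average of $w_0=0,w_1,\dots,w_l$. We claim that, for some $\delta_1>0$,
$$\sigma(g)-\langle w,g\rangle\ge\delta_1\|g\|,\qquad\forall g\in X.\tag{12}$$

The left side is the average of the nonnegative quantities $\sigma(g)-\langle w_i,g\rangle$. If the claim fails, there are therefore unit vectors $g_n$ with $\sigma(g_n)\to0$ and $\langle w_i,g_n\rangle\to0$ for all $i$. A weak subsequential limit $g$ satisfies $\sigma(g)=0$ and $\langle w_i,g\rangle=0$. By (11), it also satisfies $|g|_0\ge\delta$. Then $g/|g|_0\in G$, contrary to the choice of the $w_i$. This proves (12).

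Put $u_1=T_{\xi_1}a+w$. By (9) and (12),
$$\langle T_{\xi_1}h-u_1,h-a\rangle\ge\delta_1\|h-a\|-1,\qquad\forall h\in E.$$
Choose $\xi_0\in\Sigma(L_0)$. For $0<s<1$, put $\xi_s=(1-s)\xi_0+s\xi_1$ and $u_s=(1-s)\xi_0L_0+su_1$. Combining the last inequality with (8), we find a constant $\beta$ such that
$$\langle T_{\xi_s}h-u_s,h-a\rangle\ge s\delta_1\|h-a\|-\beta,\qquad\forall h\in E.$$
By Lemma 1.2(ii), $D_{\xi_s}$ contains every $u$ with $\|u-u_s\|<s\delta_1$. In particular, $\xi_s\in\Gamma$.

Fix $s$ so small that $L_s=L_0+(u_s-\xi_sL_0)(\cdot)c$ lies in $U$. Since $\xi_sL_s=u_s$, there is a nonempty open set $U_0\subset U$ such that $\xi_s\in\Sigma(L)$ for all $L\in U_0$.

*Step 4. We have $\Gamma=\Xi$.* Let $\Gamma_0$ be the connected component of $\Gamma$ containing $\xi_s$. It is open in $\Xi$, because $\Xi$ is locally connected. For $L\in U_0$, Lemma 2.4 shows that the nonempty set $\Sigma(L)\cap\Gamma_0$ is open and closed in $\Gamma_0$. Since $\Sigma(L)$ is closed, $\operatorname{cl}\Gamma_0\subset\Sigma(L)$.

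Thus, for every $\xi\in\operatorname{cl}\Gamma_0$, the set $D_\xi$ contains the open set $\{\xi L:L\in U_0\}$. By Lemma 2.2(iii), $\operatorname{cl}\Gamma_0\subset\Gamma$. Hence $\Gamma_0$ is also closed, and $\Gamma_0=\Xi$. ∎

**Remark 2.1** Extrapolating flatness along a line is an old idea. It underlies Rockafellar's faithful convexity [15] and the uniform convexity of polynomial norms [16]. A local-to-global principle for flat directions of convex polynomials on $\mathbb R^n$ appears in [17]. Lemma 2.1 is an asymptotic version for operators that need not be gradients. Estimate (8) follows the method of Brézis and Haraux [14]. For finite dimensional convex vector optimization, the passage from a compact weak solution set to the individual criteria goes back to Deng [18].

The following theorem shows that quasianalyticity is exactly the right condition on $M$.

**Theorem 2.4** Let $M$ be a weight sequence that is not quasianalytic. For any $Y$ and $C$ as in Section 1, there is an unconstrained convex vector optimization problem on $\ell_2$, independent of $p$ and satisfying (H1)–(H3), with the following properties:

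(i) every $S(p,L)$ is nonempty and bounded, and is a singleton if $Y=\mathbb R$;

(ii) the family is not well-posed at $(p,0)$.

Consequently, each of Theorems 2.1 and 2.3 holds for $\mathcal C\{M\}$ if and only if $\sum_jM_j/M_{j+1}=\infty$.

**Proof** Take $\varphi$ from Lemma 1.1(ii), and put $\omega(t)=\int_0^t\varphi$. Then $\omega$ is nondecreasing, vanishes for $t\le1$, and equals $1$ for $t\ge2$. Define
$$q(x)=\sum_{i\ge1}\frac{x_i^2}{i},\qquad f(x)=q(x)+\int_0^{\|x\|^2}\omega(t)\,dt,\qquad F(p,x,y)=(f(y)-f(x))c.$$
The function $f$ is smooth, strictly convex and nonnegative, and $f(x)\ge\|x\|^2-2$. Hence $f-u$ has a unique minimizer for each $u\in X^*$, and these minimizers are bounded when $u$ is bounded. By (2), this proves (i).

The unit vectors $e_n$ satisfy $f(e_n)=1/n$. They form an approximating sequence at $L=0$ with no convergent subsequence. This proves (ii).

It remains to check that $\nabla f(x)=\nabla q(x)+2\omega(\|x\|^2)x$ is of class $\mathcal C\{M\}$. We have
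$$\frac{d^j}{dt^j}\omega(\|x+th\|^2)\Big|_{t=0}=\sum_{0\le i\le j/2}\binom{j-i}{i}\frac{j!}{(j-i)!}\,\omega^{(j-i)}(\|x\|^2)\,(2\langle x,h\rangle)^{j-2i}\|h\|^{2i}.$$
Since $M_j/j!$ is nondecreasing, $\frac{j!}{(j-i)!}M_{j-i}\le M_j$. So the sum is bounded by $\alpha^{j+1}M_j$ for $x\in rB$ and $h\in B$, with $\alpha$ depending on $r$. Leibniz's rule and the inequality $jM_{j-1}\le M_j$ account for the factor $x$. ∎

**Remark 2.2** Three other hypotheses cannot be dropped, even for $Y=\mathbb R$. With $q$ as above, each of the following problems on $\ell_2$ has a unique solution for every linear perturbation. In each, $\{e_n\}$ is approximating at $L=0$.

(i) *Uniform derivative bounds.* Minimize $\tau+\sqrt{\tau^2+q}+q$, where $\tau(x)=\|x\|^2-1$. This function is strictly convex and grows quadratically. It is real analytic at every point, since $\tau^2+q>0$.

(ii) *Monotonicity.* Solve $q(x)x=u$. The cubic map $x\mapsto q(x)x$ is a bijection, and $q(e_n)e_n\to0$.

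(iii) *The form of the constraints.* Minimize $q$ on the unit ball.

We do not know whether rectangularity can be omitted from Theorem 2.3 when $\dim Y\ge2$, as far as the equivalence of (i) and (ii) is concerned.

We close with an extension of Banach's inverse mapping theorem to nonlinear monotone operators.

**Corollary 2.1** Let $X$ be a real Banach space. Let $T:X\to X^*$ be monotone, surjective and of a quasianalytic class $\mathcal C\{M\}$. Then $T$ is a homeomorphism. If $T$ is a continuous polynomial of degree $d\ge1$, then for every $r>0$ there is $\kappa_r$ such that
$$\|x-y\|^d\le\kappa_r\|Tx-Ty\|,\qquad\forall x,y\in rB.\tag{13}$$

**Proof** Take $Y=\mathbb R$, $c=1$, $k=0$ and $F=\langle Tx,y-x\rangle$. Then $V=X$, and $\gamma>0$ by Lemma 2.2(iii). Lemma 2.2(i), applied to constant sequences, shows that $T$ is injective. By Theorem 2.1, its inverse is continuous.

Suppose that (13) fails. Then there are $x_n,y_n\in rB$ with $r_n=\|y_n-x_n\|>0$ and $\|Ty_n-Tx_n\|/r_n^d\to0$. Put $g_n=(y_n-x_n)/r_n$, and write
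$$T(x_n+tg_n)-Tx_n=\sum_{j=1}^da_{n,j}t^j,\qquad\pi_n(t)=\langle T(x_n+tg_n)-Tx_n,g_n\rangle.$$
The real polynomial $\pi_n$ is nondecreasing, so $0\le\pi_n\le\|Ty_n-Tx_n\|$ on $[0,r_n]$. Rescale this interval to $[0,1]$. By equivalence of norms on polynomials of degree at most $d$, and since $r_n\le2r$, all coefficients of $\pi_n$ tend to zero.

Monotonicity at the points $x_n+tg_n$ and $x_n+w$, with $w\in B$, gives
$$\|T(x_n+tg_n)-Tx_n\|\le t\pi_n(t)+\kappa(1+|t|),$$
where $\kappa$ is a Lipschitz constant of $T$ on $(r+1)B$. Interpolating at $t=s,2s,\dots,ds$, we obtain
$$s^j\limsup_n\|a_{n,j}\|\le\kappa'(1+s),\qquad\forall s>0,$$
with $\kappa'$ independent of $s$. Hence $a_{n,j}\to0$ for $j\ge2$. Then also
$$a_{n,1}=\frac{Ty_n-Tx_n}{r_n}-\sum_{j=2}^da_{n,j}r_n^{j-1}\to0.$$
Thus $T(x_n+g_n)-Tx_n\to0$ with $\|g_n\|=1$, which contradicts Lemma 2.2(i). ∎

For odd $d$, the map $t\mapsto t^d$ on $\mathbb R$ shows that the exponent in (13) cannot be improved.

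## References

[1] Tykhonov A N. On the stability of the functional optimization problem [J]. *USSR Comput. Math. Math. Phys.*, 1966, **6**: 28-33.

[2] Fang Y P, Hu R, Huang N J. Well-posedness for equilibrium problems and for optimization problems with equilibrium constraints [J]. *Comput. Math. Appl.*, 2008, **55**: 89-100.

[3] Bianchi M, Kassay G, Pini R. Well-posedness for vector equilibrium problems [J]. *Math. Methods Oper. Res.*, 2009, **70**: 171-182.

[4] Ma B C, Wu J J, Gong X H. Parametric well-posedness for weak vector equilibrium problems [J]. *Operations Research Transactions*, 2011, **15**(4).

[5] Dey S, Vetrivel V, Xu H K. Well-posedness for the split equilibrium problem. arXiv:2305.02696, 2023.

[6] Stegall C. Optimization of functions on certain subsets of Banach spaces [J]. *Math. Ann.*, 1978, **236**: 171-176.

[7] Rocca M. Genericity of well-posed vector optimization problems. arXiv:2106.00361, 2021.

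[8] Saint Raymond J. Weak compactness and variational characterization of the convexity [J]. *Mediterr. J. Math.*, 2013, **10**: 927-940.

[9] Guerra A, Koch L, Lindberg S. Nonlinear open mapping principles, with applications to the Jacobian equation and other scale-invariant PDEs. arXiv:2010.10497, 2020.

[10] Hörmander L. The Analysis of Linear Partial Differential Operators I [M]. Berlin: Springer, 1983.

[11] Kinderlehrer D, Stampacchia G. An Introduction to Variational Inequalities and Their Applications [M]. New York: Academic Press, 1980.

[12] Rockafellar R T. Local boundedness of nonlinear, monotone operators [J]. *Michigan Math. J.*, 1969, **16**: 397-407.

[13] Deville R, Godefroy G, Zizler V. Smoothness and Renormings in Banach Spaces [M]. Harlow: Longman, 1993.

[14] Brézis H, Haraux A. Image d'une somme d'opérateurs monotones et applications [J]. *Israel J. Math.*, 1976, **23**: 165-186.

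[15] Rockafellar R T. Ordinary convex programs without a duality gap [J]. *J. Optim. Theory Appl.*, 1971, **7**: 143-148.

[16] Deville R, Gonzalo R, Jaramillo J A. Renormings of $L^p(L^q)$ [J]. *Math. Proc. Cambridge Philos. Soc.*, 1999, **126**: 155-169.

[17] Slot L, Steurer D, Wiedmer M. Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440, 2025.

[18] Deng S. Characterizations of the nonemptiness and compactness of solution sets in convex vector optimization [J]. *J. Optim. Theory Appl.*, 1998, **96**: 123-131.
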